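# The Communication Cost of Seeking the Equilibrium of Two-Area Energy Sharing Games Without a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Nash equilibrium (GNE) of an energy sharing game can be found by distributed optimization once a coordinator has broadcast the total price elasticity. This paper determines what is lost when the broadcast is removed. We consider two areas, each with between $m$ and $2m$ prosumers of common elasticity $-\alpha$, where $\alpha m\ge1$. The costs are normalized, convex and uniformly well conditioned, and at least half of the capacity ranges in each area are too wide to bind. For every fixed number $r$ of rounds of $B$-bit messages, the optimal worst-case price error of randomized algorithms has order $B^{-r}$ with the broadcast. Without it, the order is
$$\min\Big\{\sqrt m,\ \Big(1+\frac{B}{\alpha m}\Big)^{1/4}\Big\}\,B^{-r}.$$
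We prove the lower bound and give a matching algorithm. Thus one-round clearing at high accuracy needs order $\sqrt m$ times more bits without the broadcast. In the worst case over $m$ and $\alpha$, the message length for accuracy $\varepsilon$ rises from order $\varepsilon^{-1/r}$ to order $\varepsilon^{-1/(r-1/4)}$.

## I. Introduction

Energy sharing lets prosumers trade their surpluses and shortages at a price set by their own bids. Each prosumer anticipates its effect on that price, so the market is a generalized Nash game [1], [2]. Wang *et al.* [1] reduce this game, with capacity limits, to a separable optimization problem, which their algorithm SGNE solves by communication between neighbors. One central step remains. Every modified cost depends on the total elasticity, which a coordinator must broadcast whenever a prosumer joins or quits [1, Remark 2]. It is natural to ask whether this step can be removed at no cost.

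Methods for clearing such markets fall into two groups. Iterative methods exchange bids, prices or multipliers until they converge [1], [3], [4]. Non-iterative methods construct an aggregate response of each community once and then clear the market with these responses [5]. In the two-layer markets of [4], [5], a community plays a local game and responds to a base price. In the game of [1], its response also depends on how many prosumers there are elsewhere.

Two groups of lower bounds are relevant. The first concerns communication in convex optimization [6]. For intersecting two curves at resolution $1/N$ in $r$ rounds, the characteristic cost is $N^{1/r}$ [7], [8], and the underlying obstacle is pointer chasing [9]. The second concerns summaries of geometric data. Approximating all halfplane masses within $\varepsilon$ by a subset takes order $\varepsilon^{-4/3}$ points [10], [11], and related bounds in bits appear in [12], [13].

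These results do not determine the cost of the broadcast. Without it, an area must describe a family of curves, one for each possible market size. The curves are generated by the same prosumers and cannot be chosen independently.

In this paper, we settle the question for two areas, under Assumptions 1–3 below and up to constants that depend only on the number of rounds. The contributions are as follows.

- A lower bound is proved for all randomized algorithms. Its worst-case exponent is strictly larger than that of curve intersection for every fixed number of rounds. It holds even when no capacity limit binds.
- An algorithm without a coordinator is given. It matches the lower bound jointly in message length, population and elasticity, with no logarithmic gap.
- An area cannot in general be replaced by a few virtual prosumers with uniformly strongly convex costs. At high accuracy, an equivalent that remains valid as the market size changes needs order $m$ members.

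The exponent $1/r$ with the broadcast is the familiar one of [7], [8] and serves as our benchmark. The one-round, large-population case recovers the halfplane exponent $4/3$. To our knowledge, the separation and the full trade-off are new.

Section II collects two known inequalities. Section III gives the model, and Section IV states the results. Section V presents the algorithm, Section VI proves the lower bound, and Section VII concludes.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ may depend on $r$ only, unless stated otherwise. The *slopes* of a function are its difference quotients, and $|S|$ is the Lebesgue measure of $S$. All sets and maps are measurable.

Let $\mathcal D(\nu)$ be the relative entropy of a law $\nu$ with respect to the standard Gaussian law of the same dimension. For a unit vector $e$, let $\nu_e$ be the law of $\langle e,\xi\rangle$ when $\xi\sim\nu$. If unit vectors $e_q$ and weights $c_q\ge0$ satisfy $\sum_qc_qe_qe_q^{\rm T}=I$, then $\sum_qc_q\mathcal D(\nu_{e_q})\le\mathcal D(\nu)$ [14], [15, Theorem 16]. Hence, for a random unit vector $e$,
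$$\mathbb E\,\mathcal D(\nu_e)\le\|\mathbb E\,ee^{\rm T}\|_{\rm op}\,\mathcal D(\nu).\tag{1}$$
For finitely supported $e$, this follows by completing the normalized sum to $I$ with eigenvectors. The general case follows by sampling and the law of large numbers.

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The large sieve inequality [16] states that, if the points $\vartheta_q$ are $\eta$-separated modulo 1, then
$$\sum_q\Big|\sum_{i=0}^{N-1}z_i\,\mathrm e(i\vartheta_q)\Big|^2\le(N+\eta^{-1})\sum_i|z_i|^2.\tag{2}$$

## III. Energy Sharing Game Between Two Areas

### A. Model of the market

The game is that of [1]. Prosumer $i\in\{1,\dots,n\}$ has demand $D_i$, produces $p_i\in[\underline p_i,\overline p_i]$ at cost $h_i(p_i)$, and bids $b_i$. It buys $q_i=a_i\mu+b_i$, where the price $\mu$ solves $\sum_iq_i=0$. Given the other bids, it chooses $(p_i,b_i)$ to minimize $h_i(p_i)+\mu q_i$ subject to $p_i+q_i=D_i$.

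Let $x_i=p_i-D_i$ be its net sale and $X_i$ the interval of feasible sales. Let $g_i(x)=h_i'(D_i+x)$ be its marginal cost. The prosumers form two areas, of sizes $m_1$ and $m_2$.

**Assumption 1.** All $a_i$ equal $-\alpha<0$. For an integer $m\ge4$, we have $m\le m_1,m_2\le2m$ and $\rho:=1/(\alpha m)\le1$.

**Assumption 2.** For every $i$, $0\in X_i\subseteq[-4,4]$, $|g_i(0)|\le1$, and $g_i$ has slopes in $[1/2,2]$.

**Assumption 3.** At least half of the prosumers in each area have $X_i=[-4,4]$.

Under Assumption 1, broadcasting the total elasticity amounts to broadcasting $n$. The parameter $\rho$ measures the price impact of one prosumer. Assumption 2 fixes the units and the conditioning. Assumption 3 makes the price well determined, which can fail when every prosumer is at a limit. Games satisfying these assumptions are called *admissible*.

For $s\in[0,\rho]$, define the responses
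$$x_i(\mu,s)=\arg\min_{x\in X_i}\Big\{h_i(D_i+x)+\frac s2x^2-\mu x\Big\}.\tag{3}$$
For $A\in\{1,2\}$, let $F_A=\frac1m\sum_{i\in\text{area }A}x_i$, and put $F=F_1+F_2$. The next lemma is the reduction of [1] in quantitative form.

**Lemma 1.** In an admissible game, $F(\cdot,s)$ has slopes in $[1/3,8]$ on $[-1,1]$. It has a unique zero, which lies in $[-1,1]$ and is $96$-Lipschitz in $s$. The GNE is unique. Its price $\mu^*$ is this zero for
$$s=\frac1{\alpha(n-1)},\tag{4}$$
and $p_i^*=D_i+x_i(\mu^*,s)$, $b_i^*=\alpha\mu^*-x_i(\mu^*,s)$.

*Proof.* Each response has slopes in $[0,2]$ in $\mu$. The responses covered by Assumption 3, of which there are at least $m$, have slopes at least $1/3$ on $[-1,1]$. Also $F>0$ for $\mu>1$ and $F<0$ for $\mu<-1$. If $x'=x_i(\mu,s')$, then $x'=x_i(\mu-(s'-s)x',s)$. Hence $x_i$ is $8$-Lipschitz in $s$, $F$ is $32$-Lipschitz, and the zero is $96$-Lipschitz.

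With $s$ as in (4), market clearing reads $\mu=s(\sum_{j\ne i}b_j-x_i)$. Prosumer $i$ therefore minimizes the convex function $h_i(D_i+x)+sx^2-sx\sum_{j\ne i}b_j$ over $X_i$. Its optimality condition is $x_i=x_i(\mu,s)$. ∎

### B. Model of communication

The parameters $m,\alpha,r,B$ are public. The *data* of an area are its size and the demands, costs and limits of its prosumers. Computation and communication within an area are free.

In each of $r$ rounds, the two areas simultaneously send each other $B$ bits. Shared randomness is allowed. Each area then outputs a price, from which its strategies can be computed.

**Definition 1.** $E(r,B)$ is the infimum of the $\varepsilon$ for which some algorithm has the following guarantee: in every admissible game, with probability at least $3/4$, both outputs are within $\varepsilon$ of $\mu^*$. The quantity $E^{\rm bc}(r,B)$ is defined in the same way when both areas are first told $n$.

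## IV. Cost of Removing the Broadcast

**Theorem 2.** Under Assumptions 1–3, for all integers $r,B\ge1$,
$$E^{\rm bc}(r,B)\asymp B^{-r},\qquad E(r,B)\asymp\min\{\sqrt m,\ (1+\rho B)^{1/4}\}\,B^{-r}.\tag{5}$$
The lower bounds hold even for piecewise quadratic costs with no binding capacity limit.

The proof occupies Sections V and VI and the Appendix. Solving (5) for $B$ gives the following orders of the least message length for a small error $\varepsilon$.

| Setting | Bits per message |
|---|---|
| With the broadcast | $\varepsilon^{-1/r}$ |
| Without it, given $m$ and $\alpha$ | $\min\{(\sqrt m/\varepsilon)^{1/r},\ \varepsilon^{-1/r}+(\rho/\varepsilon^4)^{1/(4r-1)}\}$ |
| Without it, worst $m$ for fixed $\alpha$ | $\varepsilon^{-1/(r-1/6)}$ |
| Without it, worst $m$ and $\alpha$ | $\varepsilon^{-1/(r-1/4)}$ |

In the third row the constants also depend on $\alpha$, and the worst population has order $B^{1/3}$. The last row is attained at $\rho=1$ and $m\ge\sqrt B$. In this sense the broadcast is worth a quarter of a round.

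The theorem also limits aggregation. A *$d$-member equivalent* is a function $\bar F=\sum_{i=1}^dw_ix_i(\mu,s)$ with $w_i\ge0$ and $\sum_iw_i\le2$. Here each $x_i$ is the response (3) of a virtual prosumer whose cost is continuous and $\frac12$-strongly convex on a closed subinterval of $[-4,4]$.

When $s$ is known, one member reproduces an area exactly. Its marginal cost is the inverse of the area's average response, minus $sx$. This fails when $s$ may change.

**Corollary 3.** Suppose that every area satisfying Assumptions 1–3 has a $d$-member equivalent with $|\bar F-F_A|\le\varepsilon$ on $[-1,1]\times[0,\rho]$. Then
$$d\ge c\min\{m,(\rho/\varepsilon)^{2/3}\}.$$

**Remark 1.** The lower bounds apply to SGNE and to any modification of it, provided that at most $B$ bits cross between the areas in each direction per round. They concern a fixed number of rounds, and do not give a convergence rate as $r\to\infty$. The hard costs have many quadratic pieces, and no claim is made for purely quadratic costs.

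## V. Distributed Algorithm Without a Coordinator

In this section, we first summarize an area for all market sizes, and then use the summaries to seek the GNE.

### A. Summary of an area

The response of an area is an affine function of the mass of a halfplane. We estimate this mass by multilevel Monte Carlo sampling [17] and transmit only histograms.

**Lemma 4.** Let $\bar F$ be a $d$-member equivalent, $B\ge2$, and $\bar k=\min\{d,\sqrt{1+\rho B}\}$. There is a random message of at most $CB$ bits that determines a function $\hat F$ with
$$\mathbb E\big(\hat F(\mu,s)-\bar F(\mu,s)\big)^2\le C\bar k/B^2$$
for every $(\mu,s)\in[-1,1]\times[0,\rho]$.

*Proof.* Send the total weight within $1/B$. It then suffices to treat weights of sum 1.

Draw a member $i$ according to the weights, and draw $U$ uniformly from $[-4,4]$. Let $Y$ be its marginal cost at $U$, clipped to $[-9,9]$. Put $Y=-9$ to the left of $X_i$ and $Y=9$ to the right. Define
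$$Z=(\rho U,Y),\qquad H(z)=z_2+(s/\rho)z_1-\mu,\qquad\chi=\mathbf 1\{H(Z)\le0\}.$$
Almost surely, $\chi=1$ exactly when $U\le x_i(\mu,s)$. Thus $\bar F=8\,\mathbb E\chi-4$. Strong convexity gives $\Pr(|H(Z)|\le t)\le t/2$ for $t\le2$.

Let $\chi_j$ be the same indicator evaluated at the lower left corner of the dyadic square of side $2^{-j}$ containing $Z$. Put $\chi_{-1}=0$. Then
$$\Pr(\chi_j\ne\chi)\le2^{-j},\qquad\mathbb E(\chi_j-\chi_{j-1})^2\le3\cdot2^{-j}.\tag{6}$$

The law of $Z$ does not depend on $(\mu,s)$. It is supported on $d$ monotone curves in an $8\rho\times18$ rectangle, so it occupies at most $C2^j\min\{d,1+\rho2^j\}$ squares of level $j$. Choose $J\ge0$ with $B/(2\bar k)<2^J\le B/\bar k$. For $j\le J$ there are at most $CB2^{j-J}$ occupied squares. Send their quadtree down to level $J$, using $CB$ bits.

For each $0\le j\le J'=J+\lceil\log_2B\rceil$, draw $n_j$ fresh samples of $Z$, where
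$$n_j=B4^{J-j}\quad(j\le J),\qquad n_j=\lceil B2^{-(j-J)/2}\rceil\quad(j>J).$$
Send their histogram at level $j$. For $j\le J$ its bins are the occupied squares. For $j>J$ they are the at most $CB4^{j-J}$ descendants of the occupied squares of level $J$.

There are at most $\binom{n_j+N}{N}$ histograms on $N$ bins, and $\binom{a+b}{a}\le(3(1+b/a))^a$. Level $j$ therefore costs at most $CB2^{-|j-J|/2}(1+|j-J|)$ bits. These costs sum to at most $CB$.

Estimate $\mathbb E\chi$ by summing, over $j$, the sample means of $\chi_j-\chi_{j-1}$. By (6), the bias is at most $2^{-J'}\le1/B$. The variance is at most
$$\sum_j3\cdot2^{-j}/n_j\le C2^{-J}/B\le C\bar k/B^2.\qquad∎$$

### B. Algorithm design

Each $F_A$ is a $2m$-member equivalent. Take $d=2m$ and put
$$\Delta=\sqrt{\bar k}/B,\qquad\varepsilon_1=C_1\Delta,\qquad\varepsilon_{\ell+1}=30\varepsilon_\ell/B,$$
where $C_1$ is a large absolute constant.

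> **Algorithm 1 (Summarize and Refine)**
>
> **Summary phase (round 1).** Area $A$ sends the message of Lemma 4, together with $m_A/m$ rounded down to a multiple of $B^{-r}$. Both areas compute $\hat s$ from (4) with the rounded sizes. Let $\mu_1$ be the first point of $\Delta\mathbb Z\cap[-1,1]$ where $(\hat F_1+\hat F_2)(\cdot,\hat s)\ge0$, or 1 if there is none.
>
> **Refinement phase (round $\ell+1\le r$).** Take $B+1$ equally spaced points spanning $[\mu_\ell-\varepsilon_\ell,\mu_\ell+\varepsilon_\ell]\cap[-1,1]$. Area $A$ rounds $F_A(\cdot,\hat s)$ at these points to the nearest multiples of $\varepsilon_\ell/B$. It sends the first value and the successive differences. Let $\mu_{\ell+1}$ be the first point minimizing the modulus of the sum of the rounded values.
>
> **Output** $\mu_r$.

The message of round 1 does not depend on the other area. It can be stored and used again after prosumers join or quit there, within the range of Assumption 1.

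*Proof of the upper bounds in Theorem 2.* We have $\hat s\le\rho$ and $|\hat s-s|\le B^{-r}$. By Lemma 1, the zero $\hat\mu$ of $F(\cdot,\hat s)$ is within $96B^{-r}$ of $\mu^*$.

At distance $t\Delta$ from $\hat\mu$, we have $|F|\ge t\Delta/3$. By Lemma 4 and Chebyshev's inequality, the estimate has the wrong sign there with probability at most $C/t^2$. Summing over grid points with $t\ge C_1-1$ shows that $|\mu_1-\hat\mu|\le\varepsilon_1$ with probability at least $3/4$.

Suppose that $|\mu_\ell-\hat\mu|\le\varepsilon_\ell$. Then some point of the next grid has $|F|\le8\varepsilon_\ell/B$. Hence $|F(\mu_{\ell+1},\hat s)|\le10\varepsilon_\ell/B$ and $|\mu_{\ell+1}-\hat\mu|\le\varepsilon_{\ell+1}$. The final error is $O(\sqrt{\bar k}\,B^{-r})$.

Each difference takes a bounded number of bits. Each size and each first value takes $O(\log B)$ bits. All messages therefore have $O(B)$ bits, and rescaling $B$ gives the bound on $E$. For bounded $B$ it suffices to output 0.

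With the broadcast, use $r$ refinement rounds with the true $s$, starting from $\mu_0=0$ and $\varepsilon_0=1$. ∎

## VI. Lower Bound for All Algorithms

In this section, we construct a random game from independent layers that belong alternately to the two areas. Each round reveals the effect of only one more layer on the price. The first layer leaves an uncertainty of order $\sqrt k/B$, where $k$ is the largest power of two satisfying
$$k\le\max\{1,\min\{m/4,\sqrt{\rho B}\}\}.$$
Note that $k\asymp\min\{m,\sqrt{1+\rho B}\}$.

### A. Construction of hard games

A *profile* is a $\frac12$-Lipschitz function $\zeta:\mathbb R\to[-1,1]$. A prosumer with profile $\zeta_i$ has $X_i=[-4,4]$, and its marginal cost $g_i$ is the inverse of $y\mapsto y+\zeta_i(y)$. Assumptions 2 and 3 then hold.

Area 1 has $m$ prosumers, and $n$ is uniform on $\{2m+1,\dots,3m\}$. Put
$$v=\frac\mu{1+s},\qquad\tau=\frac s{1+s}=\frac1{1+\alpha(n-1)}\le\min\Big\{\frac13,\frac\rho2\Big\}.$$
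Ignoring the limits, the marginal cost $y_i(v)$ and the mean sale $\Phi(v)$ satisfy
$$y_i+\tau\zeta_i(y_i)=v,\qquad\Phi(v)=v+\frac{1-\tau}n\sum_i\zeta_i(y_i(v)).\tag{7}$$
Each sale has derivative $(1+\zeta_i')/(1+\tau\zeta_i')$ almost everywhere, so $\Phi$ has slopes in $[1/2,3/2]$. At its zero, $|v|\le1$ and all $|x_i|\le2$. No limit binds, and this zero gives the GNE.

Fix $\kappa=1/(16r)$ and a parameter $\beta\in(0,1/2]$, to be chosen later. The profiles are made of blocks and ripples.

*Blocks.* Let $\phi$ be piecewise linear through $(0,0),(1,1),(2,-1),(3,0)$ and zero outside $[0,3]$. Then $\int\phi=0$ and, almost everywhere,
$$\sum_{t\in\mathbb Z}|\phi(y-t)|\le2,\qquad\sum_t|\phi'(y-t)|=4,\qquad\frac12\le\sum_t\phi(y-t)^2\le2.\tag{8}$$
For $0\le j\le J:=\log_2k$, put
$$k_j=2^{-j}k,\qquad\beta_j=2^{-j}\beta,\qquad\lambda_j=\beta_j^2k_j/B.$$
Block $j$ consists of the $k_j$ functions $c_{ji}+\varphi_{ji}$, $0\le i<k_j$, where
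$$c_{ji}=\frac{i\lambda_j}{2\rho},\qquad\varphi_{ji}(y)=\frac{\beta_j\lambda_j}8\sum_{|t|\le5/\lambda_j}\xi_{jit}\,\phi(y/\lambda_j-t).\tag{9}$$
The $\xi_{jit}$ are independent standard Gaussians conditioned on $|\xi_{jit}|\le1/\beta_j$.

The choice of $k$ gives $\lambda_j\le1$ and $0\le c_{ji}\le1/2$. By (8), $\varphi_{ji}$ is $\frac12$-Lipschitz and $|\varphi_{ji}|\le\lambda_j/4$. So these functions are profiles. Assign each of them to $\lfloor m/(4k)\rfloor$ prosumers of area 1.

At least $m/2\ge n/6$ prosumers of area 1 remain. They form its *main group* and start with profile 0. The main group of area 2 is the whole area. It starts with a constant profile $u$, uniform on $[-1/2,1/2]$.

*Ripples.* A ripple of width $\delta\le1$ is the piecewise linear function with value $\kappa\delta\theta_t$ at $t\delta$, for $t\in\mathbb Z$. The $\theta_t$ are independent and uniform on $[-1,1]$ for $|t\delta|\le3$, and zero otherwise.

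*Layers.* The following layers are independent.

- Layer 0 is $(n,u)$ and belongs to area 2.
- Layer 1 belongs to area 1. It consists of the blocks and a ripple of width $\delta_1=\beta^3/B$.
- For $2\le\ell\le r$, layer $\ell$ is a ripple of width $\delta_\ell\le1$, chosen below. It belongs to area 1 for odd $\ell$ and to area 2 for even $\ell$.

Each ripple is added to the profile of its owner's main group. By the choice of $\kappa$, all partial sums are profiles. The resulting games are admissible and have piecewise quadratic costs.

For $\ell\ge1$, let $v_\ell$ be the zero of $\Phi$ when only layers $0,\dots,\ell$ are present. Then $\mu^*=(1+s)v_r$.

### B. Effect of one layer

**Lemma 5.** Fix all other ingredients, and add a ripple of width $\delta$ to a main group. Let $Q$ be either the zero of $\Phi$ or its value at a fixed $V\in[-1,1]$. Let $Q^0$ be the value of $Q$ without the ripple. Let $t\delta$ be the node nearest to the group's marginal cost without the ripple, taken at the zero or at $V$, respectively. Then $Q$ depends on the ripple only through $(\theta_{t-1},\theta_t,\theta_{t+1})$, and for every set $S$,
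$$\Pr(Q\in S)\le\frac{32}{\kappa\delta}\,\big|S\cap[Q^0-\delta,Q^0+\delta]\big|.\tag{10}$$

*Proof.* Consider any change of the group's profile from $\zeta$ to another profile $\tilde\zeta$. Let $\eta=|\tilde\zeta(y)-\zeta(y)|$, where $y$ is the marginal cost before the change.

At fixed $v$, the number $z=\zeta(y)$ solves $z=\zeta(v-\tau z)$. Since $\tau/2\le1/6$, it changes by between $6\eta/7$ and $6\eta/5$. By (7), $\Phi(v)$ changes by between $2\eta/21$ and $6\eta/5$. The slopes of $\Phi$ lie in $[1/2,3/2]$, and those of $y(v)$ are at most $6/5$. In both cases, therefore, $Q$ changes by between $\eta/16$ and $3\eta$, and the marginal cost changes by at most $4\eta$.

Adding the ripple has $\eta\le\kappa\delta\le\delta/16$. So $|Q-Q^0|\le\delta$, and the marginal cost stays within $3\delta/4$ of $t\delta$. Changing coefficients outside the triple then has $\eta=0$.

Changing $\theta_t$ by $a$ has $\eta\ge\kappa\delta|a|/4$, and so moves $Q$ by at least $\kappa\delta|a|/64$. Since $\theta_t$ has density $1/2$, (10) follows. ∎

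Say that an observation *exposes* node $t$ if the conditional law of $(\theta_{t-1},\theta_t,\theta_{t+1})$ differs from its prior by more than $\beta$ in total variation.

**Lemma 6.** Let $W$ be independent of a ripple, and let $M$ be any random string of $b$ bits. The expected number of nodes exposed by $(W,M)$ is at most $2b/\beta^2$.

*Proof.* Triples whose centers are congruent modulo 3 are independent. Their mutual informations with $(W,M)$ thus sum to at most $I(\theta;W,M)\le b\ln2$. By Pinsker's inequality, an exposed triple has relative entropy at least $2\beta^2$ from its prior. Sum over the three residue classes. ∎

The next lemma is the only place where the absence of the broadcast is used. Its proof is in the Appendix.

**Lemma 7.** Let $M$ be a $B$-bit function of the data of area 1. Let the set $S$ be determined by $M$ and the data of area 2. Then
$$\Pr(v_1\in S)\le C_0\beta+K\frac B{\sqrt k}\,\mathbb E|S|,$$
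where $C_0$ is absolute and $K$ depends only on $\beta$ and $r$. The same holds if the construction uses $k=1$ and the fixed size $n=3m$.

### C. Induction on the rounds

*Proof of the lower bounds in Theorem 2.* Suppose that an algorithm achieves error $\varepsilon$. By fixing its random choices, we may assume that it is deterministic and succeeds on the random game with probability at least $3/4$.

Choose $\beta=1/(4C_0+8r)$, and enlarge $K$ so that $K\ge32/\kappa$. Put
$$\Delta_1=\frac{\sqrt k}B,\qquad\Delta_{\ell+1}=\delta_{\ell+1}=\frac{\beta^3\Delta_\ell}{8rKB}.$$
We claim that, for $1\le\ell\le r$,
$$\Pr(v_\ell\in S)\le(C_0+2\ell)\beta+K\,\mathbb E|S|/\Delta_\ell\tag{11}$$
whenever $S$ is determined by layers $0,\dots,\ell-1$, the first $\ell$ rounds, and the data of the area that does not own layer $\ell$.

For $\ell=1$, this follows from Lemma 7. Assume it for some $\ell<r$, and let area $A$ own layer $\ell+1$. Let $W$ consist of layers $0,\dots,\ell-1$. Let $M$ consist of the first $\ell$ rounds and the message of $A$ in round $\ell+1$. It has at most $2rB$ bits.

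Before layer $\ell+1$ is added, the marginal cost $y(v)$ of the main group of $A$ is determined by $W$. Let $S_0$ be the set of $v$ for which the node of layer $\ell+1$ nearest to $y(v)$ is exposed by $(W,M)$. By (7), each node accounts for an interval of length at most $2\delta_{\ell+1}$. Lemma 6 gives
$$\mathbb E|S_0|\le8rB\delta_{\ell+1}/\beta^2=\beta\Delta_\ell/K.$$
The set $S_0$ is determined by $W$, the first $\ell$ rounds and the data of $A$. Thus (11) applies and gives
$$\Pr(v_\ell\in S_0)\le(C_0+2\ell+1)\beta.$$

Given $(W,M)$, the data of the two areas remain independent. This is because each layer belongs to one area, and each message depends only on its sender's data and on earlier messages. Conditioning further on the data of the area other than $A$ therefore leaves the law of layer $\ell+1$ unchanged.

This further conditioning fixes $v_\ell$, all of round $\ell+1$, and any set $S$ allowed in (11) at level $\ell+1$. If $v_\ell\notin S_0$, the relevant triple is not exposed. Lemma 5 then bounds the conditional probability of $v_{\ell+1}\in S$ by $\beta+K|S|/\delta_{\ell+1}$. Taking expectations proves (11) for $\ell+1$.

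Finally, let $\hat\mu$ be the output of the area that does not own layer $r$. Apply (11) to $S=\{v:|(1+s)v-\hat\mu|\le\varepsilon\}$. We obtain $3/4\le1/4+2K\varepsilon/\Delta_r$, so
$$\varepsilon\ge\Delta_r/(4K)\asymp\sqrt k\,B^{-r}.$$
For $E^{\rm bc}$, use $k=1$ and $n=3m$. The broadcast then carries no information, and the same argument applies. ∎

*Proof of Corollary 3.* Apply the summary phase to the equivalents. The estimates of $F_A$ have mean square error at most $C(\varepsilon^2+d/B^2)$. The argument of Section V-B, with $\Delta=\varepsilon+\sqrt d/B$, gives $E(1,B)\le C(\varepsilon+\sqrt d/B)$.

For $1\le t\le m$, take $B=\lceil t^2/\rho\rceil$. Theorem 2 yields
$$\sqrt t\le C(\varepsilon t^2/\rho+\sqrt d).$$
Choose $t=\min\{m,c(\rho/\varepsilon)^{2/3}\}$, with $c$ so small that the first term on the right is at most $\sqrt t/2$. Then $d\ge ct$. If this $t$ is below 1, the claim is trivial. ∎

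## VII. Conclusion

We have determined the best accuracy of GNE seeking between two areas in a fixed number of rounds, under Assumptions 1–3. The coordinator's broadcast in [1] can be removed, but the optimal error then grows by a factor of order $\min\{\sqrt m,(1+\rho B)^{1/4}\}$. Algorithm 1 attains this factor, and no algorithm avoids it.

The corresponding trade-offs for many areas, for unequal elasticities, and for quadratic costs with capacity limits are left open.

## Appendix: Proof of Lemma 7

Different market sizes read nearly orthogonal linear combinations of a block's coefficients. A short message therefore leaves a typical combination nearly Gaussian. The nonlinear error of each block is hidden by the next block, and that of the last block by the ripple.

*Step 1: From the zero to a value.* Condition on the layers of area 2 other than layer 0. They are independent of $(M,n,u,v_1)$, so we may write $S=S(M,n,u)$. Set $S=\emptyset$ for $|u|>1/2$.

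With only layers 0 and 1 present, $\Phi=\Psi+\gamma_2u$, where $\Psi$ does not depend on $u$ and
$$\gamma_2=(1-\tau)(n-m)/n\in[1/3,2/3].$$
Given $n$ and the data of area 1, the zero $v_1$ has density at most $9/2$ on $[-1,1]$, and $u=-\Psi(v_1)/\gamma_2$.

Let $V$ be uniform on $[-1,1]$ and independent of everything else. Put $S'=\{-\gamma_2u':V\in S(M,n,u')\}$. A change of variables and Fubini's theorem give
$$\Pr(v_1\in S)\le9\Pr(\Psi(V)\in S'),\qquad\mathbb E|S'|\le\mathbb E|S|.\tag{A.1}$$
The set $S'$ is determined by $(M,n,V)$. The pair $(n,V)$ is independent of $M$ and the data of area 1.

*Step 2: Removing the ripple.* Without the ripple, $\Psi(V)=z_0+\gamma_1\sum_jG_j$. Here $z_0$ depends only on $(n,V)$, and
$$\gamma_1=\frac{1-\tau}n\Big\lfloor\frac m{4k}\Big\rfloor\ge\frac1{36k},\qquad G_j=\sum_i\varphi_{ji}(y_{ji}(V)).$$
Put $\vartheta=\tau/(2\rho)$ and define the linear part of $G_j$ by
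$$L_j=\sum_i\varphi_{ji}(V-\tau c_{ji})=\frac{\beta_j\lambda_j}8\langle e_j,\xi_j\rangle,\qquad e_j=\big(\phi(V/\lambda_j-i\vartheta-t)\big)_{i,t}.$$
The index range in (9) contains every bump active at these points. By (8), $k_j/2\le\|e_j\|^2\le2k_j$.

By Lemma 6, $(\xi,M)$ exposes the ripple node nearest to $V$ with probability at most $(\delta_1/2)(2B/\beta^2)=\beta$. Since $k_J=1$, we also have $\delta_1+\gamma_1|G_J-L_J|\le1/B$. Lemma 5 now gives
$$\Pr(\Psi(V)\in S')\le2\beta+\mathbb E\,\psi(G_0+\dots+G_{J-1}+L_J),\tag{A.2}$$
where
$$\psi(z)=\min\Big\{1,\ \frac{32}{\kappa\delta_1}\big|S'\cap[z_0+\gamma_1z-B^{-1},\,z_0+\gamma_1z+B^{-1}]\big|\Big\}.$$
This function is determined by $(M,n,V)$, takes values in $[0,1]$, and satisfies
$$\int\psi\le\frac{64|S'|}{\kappa\beta^3\gamma_1}.\tag{A.3}$$

*Step 3: Near orthogonality.* We show that
$$\mathbb E\langle e_j,z\rangle^2\le C\lambda_j\|z\|^2\quad\text{for all }z.\tag{A.4}$$
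Let $P_i=\sum_tz_{it}\phi(\cdot-t)$. Extending the integral over $V/\lambda_j$ to $\mathbb R$ and applying Plancherel's theorem gives
$$\mathbb E\langle e_j,z\rangle^2\le\frac{\lambda_j}2\int\mathbb E_\vartheta\Big|\sum_i\hat P_i(\omega)\,\mathrm e(-i\omega\vartheta)\Big|^2d\omega.$$

Consecutive values of $\tau$ differ by at least $\alpha/(4\alpha m)^2=\rho/(16m)$. Hence the $m$ values of $\vartheta$ lie in $(0,1/4]$ and are $1/(32m)$-separated.

For $\omega\ne0$, split the points $\omega\vartheta$ into at most $1+|\omega|$ groups of diameter at most $1/2$. Each group is $|\omega|/(32m)$-separated modulo 1. By (2) and $k_j\le m$, the integrand is at most
$$(1+|\omega|)\Big(1+\frac{32}{|\omega|}\Big)\sum_i|\hat P_i(\omega)|^2\le C(\omega^2+\omega^{-2})\sum_i|\hat P_i(\omega)|^2.$$
Since $\int\phi=0$, both $\phi'$ and the primitive $\int_{-\infty}^y\phi$ are bounded and supported in $[0,3]$. The derivative and the primitive of $P_i$ thus have squared $L^2$ norms at most $C\sum_tz_{it}^2$. Plancherel's theorem gives (A.4).

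If $k=1$ and $n$ is fixed, there is only one function $P_0$. Then (A.4) follows directly from $\int P_0^2\le C\|z\|^2$.

*Step 4: The linear parts stay nearly Gaussian.* Block $j$ has at most $11k_j/\lambda_j=11B/\beta_j^2$ coefficients. By Chebyshev's inequality, each has relative entropy at most $-\ln(1-\beta_j^2)\le2\beta_j^2$ from a standard Gaussian.

Let $\nu$ be the law of $\xi_j$ given $(M,\xi_0,\dots,\xi_{j-1})$. The blocks are independent, so the chain rule gives
$$\mathbb E\,\mathcal D(\nu)\le22B+B\ln2\le23B.$$
The unit vector $e_j/\|e_j\|$ depends only on $(n,V)$ and is therefore independent of $\nu$. By (A.4), its second moment matrix has norm at most $C\lambda_j/k_j=C\beta_j^2/B$.

Apply (1) and Pinsker's inequality. The law of $L_j$ given $(M,\xi_0,\dots,\xi_{j-1},n,V)$ has expected total variation distance at most $C\beta_j$ from the centered Gaussian law with standard deviation
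$$\sigma_j=\frac{\beta_j\lambda_j\|e_j\|}8,\qquad\frac{\beta_j^3k_j^{3/2}}{12B}\le\sigma_j\le\frac{\beta_j^3k_j^{3/2}}B.\tag{A.5}$$

*Step 5: The nonlinear parts are small.* Fix $(n,V)$ and put $y^0=V-\tau c_{ji}$. By (7),
$$|y_{ji}-y^0|=\tau|\varphi_{ji}(y_{ji})|\le\lambda_j/12.$$
At most four bumps meet this neighborhood of $y^0$. Let $\xi^*$ be the largest modulus of their coefficients. On the neighborhood, $|\varphi_{ji}|\le\beta_j\lambda_j\xi^*/4$ and $|\varphi_{ji}'|\le\beta_j\xi^*/2$. Hence
$$|\varphi_{ji}(y_{ji})-\varphi_{ji}(y^0)|\le\beta_j^2\lambda_j(\xi^*)^2.$$
These differences are independent over $i$, and $\mathbb E(\xi^*)^4\le12$. With $R_j=\mathbb E[G_j-L_j\mid n,V]$, it follows for $j<J$ that
$$\mathbb E\big[\,|G_j-L_j-R_j|\ \big|\ n,V\big]\le C\beta_j^2\lambda_j\sqrt{k_j}\le C\beta_j\sigma_{j+1}.\tag{A.6}$$

*Step 6: Successive replacement.* Given $(n,V)$, let $Z_0,\dots,Z_J$ be centered Gaussians with standard deviations $\sigma_j$, independent of each other and of everything else. In the expectation in (A.2), make the following replacements for $j=J,J-1,\dots,0$, in the manner of Lindeberg.

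1. Replace $L_j$ by $Z_j$. Given $(M,\xi_0,\dots,\xi_{j-1},n,V)$, the function $\psi$ is fixed, and so is every other summand except the independent Gaussians. By Step 4, the expectation changes by at most $C\beta_j$.
2. If $j\ge1$, replace $G_{j-1}$ by $L_{j-1}+R_{j-1}$. Shifting $Z_j$ by $a$ changes its law by at most $|a|/\sigma_j$ in total variation. By (A.6), the expectation changes by at most $C\beta_{j-1}$.

The total change is at most $C\sum_j\beta_j\le C\beta$. The final argument of $\psi$ contains the independent summand $Z_0$, whose density is at most $1/\sigma_0$. By (A.3) and (A.5),
$$\Pr(\Psi(V)\in S')\le C\beta+\mathbb E\frac{64|S'|}{\kappa\beta^3\gamma_1\sigma_0}\le C\beta+\frac C{\kappa\beta^6}\,\frac B{\sqrt k}\,\mathbb E|S'|.$$
Together with (A.1), this proves the lemma. ∎
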